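\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{A Short Proof of False Discovery Rate Control\\ with Batch Conformal $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing several samples against one shared reference sample. Lee, Dobriban and Tchetgen Tchetgen proved that their \textit{batch conformal $p$-values} for this problem are positive regression dependent on the true nulls, and that the Benjamini-Hochberg procedure therefore controls the false discovery rate. Their proof builds two rank vectors one coordinate at a time, using a Markov property, two stochastic ordering inequalities and Strassen's theorem. We replace this construction by an explicit one: place the reference and comparison labels at random points of the real line, and flip the signs of the reference points one by one. This orders all the relevant conditional distributions at once. Both conclusions of the theorem then follow in a few lines, with no appeal to an outside theorem.
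\end{abstract}

\tableofcontents
\medskip

\section{Introduction}

We consider the task of deciding which of $K$ groups are distributed differently from a reference group, as when several treatments are compared with a single control. Given a sample from a distribution $P$ and samples from distributions $P^{(1)},\ldots,P^{(K)}$, the null hypotheses are $H_k : P^{(k)} = P$. Using the whole reference sample in every test makes the $p$-values dependent, and a guarantee on the false discovery rate has to account for this.

\citet{lee2025finding} solved this problem with batch conformal $p$-values, which locate a chosen order statistic of each group within the reference sample. Their main theorem states that these $p$-values are positive regression dependent, and that the procedure of \citet{benjamini1995controlling} is valid for them. The reason is intuitive: a small null $p$-value suggests that the reference scores are low, and low reference scores make the other $p$-values small too. The difficulty is that a $p$-value reveals the rank of just one score in its group. The other ranks remain random, so that two multivariate conditional distributions must be compared.

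We give a short proof of the same theorem. It has two parts.

\paragraph{An explicit coupling by sign flips.}
From one collection of independent uniform variables, we generate the conditional distribution of the ranks for every value of a null $p$-value. Passing to the next smaller value moves one reference point to the left and changes nothing else. Positive regression dependence is then immediate.

\paragraph{False discovery rate control from the same coupling.}
Since the coupling covers all values of the $p$-value simultaneously, it also bounds the contribution of each null to the false discovery rate directly. We need neither a separate proof of marginal validity nor the theorem of \citet{benjamini2001control}.

\subsection{Notations}

Let $[n]=\{1,\ldots,n\}$, and let $\One{E}$ be the indicator of $E$. Subscripts in parentheses denote order statistics, counted from the smallest. The coordinatewise order on $\R^K$ is written $\preceq$, and $A\subset\R^K$ is \emph{increasing} if $u\in A$ and $u\preceq v$ imply $v\in A$. We write $\stackrel{d}{=}$ for equality in distribution and set $\operatorname{sign}(0)=0$.

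\subsection{Problem setup}\label{sec:setup}

The reference sample has $n$ i.i.d.\ observations from $P$, and comparison group $k\in[K]$ has $n_k$ i.i.d.\ observations from $P^{(k)}$. A real-valued score function, chosen in advance, turns them into \emph{reference scores} $S_1,\ldots,S_n$ and \emph{comparison scores} $S^{(k)}_1,\ldots,S^{(k)}_{n_k}$. Let $I_0$ be the set of $k$ for which $H_k$ holds, and let $K_0=|I_0|$.

For each $k$, fix $\eta_k\in[n_k]$ and take $T_k=S^{(k)}_{(\eta_k)}$ as the test statistic. With the positive weights
\begin{equation}\label{eqn:weights}
w_k(r)=\frac{\binom{r+\eta_k-1}{\eta_k-1}\binom{n-r+n_k-\eta_k}{n_k-\eta_k}}{\binom{n+n_k}{n_k}},\qquad r=0,\ldots,n,
\end{equation}
the batch conformal $p$-value of \citet{lee2025finding} is
\begin{equation}\label{eqn:p}
p_k=\sum_{i=1}^n w_k(i-1)\,\One{T_k\le S_{(i)}}+w_k(n).
\end{equation}
We write $p=(p_1,\ldots,p_K)$. Let $N_k$ be the number of reference scores strictly below $T_k$. Since $T_k\le S_{(i)}$ exactly when $N_k\le i-1$, we also have
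\begin{equation}\label{eqn:g}
p_k=g_k(N_k),\qquad\text{where } g_k(r)=\sum_{j=r}^n w_k(j)\text{ is strictly decreasing in } r.
\end{equation}

\subsection{Related work}

When every group has one observation, \eqref{eqn:p} is the ordinary conformal $p$-value. Positive regression dependence in that case is due to \citet{bates2023testing}. \citet{marandon2024adaptive} extended it to exchangeable scores, and \citet{angelopoulos2024theoretical} give a textbook account. For larger groups, the closest work is \citet{lee2025finding}, whose proof is the only one we know of. We keep its overall strategy, which goes back to \citet{bates2023testing}: hold the pooled scores fixed, and show that the reference scores fall with the null $p$-value. Our contribution is the coupling that carries this out.

The ingredients of the coupling are classical. Sorting independent uniform variables is the standard way to generate a random order. Given one order statistic of a continuous sample, the observations on its two sides behave as two independent samples \citep{david2003order}. The weights \eqref{eqn:weights} give, up to a shift, the distribution of an order statistic under sampling without replacement \citep{wilks1962mathematical}. See \citet{kochar1997stochastic} for dependence among such order statistics, and \citet{gazin2024transductive} for the joint distribution of conformal $p$-values.

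\citet{benjamini2001control} proved false discovery rate control under positive regression dependence. \citet[Lemma~3.2(i)]{blanchard2008two} isolated the easier case in which the number of rejections is a nonincreasing function of the null $p$-value. Our coupling reduces the problem to that case, and the last display of our proof is their inequality, which we verify directly.

\section{Methodology and theoretical results}

We recall the Benjamini-Hochberg procedure and describe what the existing arguments require. We then give the coupling and state the theorem.

\subsection{Review of the Benjamini-Hochberg procedure}\label{sec:bh}

For a level $\alpha\in(0,1)$ and a vector $q$ of $K$ $p$-values, let $D(q)$ be the largest $d\in[K]$ with $q_{(d)}\le \alpha d/K$. The rejection set is $\mathcal{R}(q)=\{k: q_k\le q_{(D(q))}\}$. If there is no such $d$, then $D(q)=0$ and $\mathcal{R}(q)=\emptyset$. The maximality of $D(q)$ gives $|\mathcal{R}(q)|=D(q)$. Directly from the definition,
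\begin{equation}\label{eqn:bh}
q'\preceq q \;\Longrightarrow\; D(q')\ge D(q),
\qquad\qquad
k\in\mathcal{R}(q)\;\Longrightarrow\; q_k\le \alpha D(q)/K.
\end{equation}
With the convention $0/0=0$, the false discovery rate is $\sum_{k\in I_0}\EE\left[\One{k\in\mathcal{R}(p)}/D(p)\right]$.

\begin{definition}[\citet{benjamini2001control}]\label{def:prds}
The vector $p$ is \emph{positive regression dependent on $I_0$} if, for every $k\in I_0$ and every increasing set $A$, the function $x\mapsto\PP(p\in A\mid p_k=x)$ is nondecreasing on the support of $p_k$.
\end{definition}

\subsection{Existing methods}

\subsubsection{Constructing the ranks inductively}

For a null group of size $m$, \citet{lee2025finding} study the ordered ranks $R_1<\cdots<R_m$ of its scores after pooling them with the reference scores. They show by counting that these ranks form a Markov chain, and that its forward and backward transitions are stochastically monotone. The theorem of \citet{strassen1965existence} then supplies a coupling for each transition and each pair of starting values. These couplings are joined by induction in both directions from the conditioned rank, and the two resulting vectors are checked to have the right joint distributions. The false discovery rate bound further uses a proof of marginal validity and Theorem~1.2 of \citet{benjamini2001control}. Our proof uses none of these steps.

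\subsubsection{Applying total positivity}

The vector $(R_1,\ldots,R_m)$ is uniform on a sublattice of $\mathbb{Z}^m$, so one could also compare its conditional distributions through multivariate total positivity \citep{karlin1980classes}. That route moves the work into a general correlation inequality, whose own proof is an induction on the dimension. We do not use it.

\subsection{Proposed method: coupling by sign flips}\label{sec:method}

Fix a null group $k$, and write $m=n_k$ and $\eta=\eta_k$. Sort its scores together with the reference scores, and record $\sR$ for each reference score and $\sC$ for each comparison score. The result is a \emph{word}, by which we mean a sequence of $n$ letters $\sR$ and $m$ letters $\sC$. Let $a_i(\omega)\in[n+m]$ be the position of the $i$-th $\sR$ in a word $\omega$, and let
\[
\cW_r=\{\text{words with exactly $r$ letters $\sR$ before the $\eta$-th $\sC$}\},\qquad r=0,\ldots,n.
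\]
Conditioning on $p_k=g_k(r)$ makes the observed word uniform on $\cW_r$. We generate these $n+1$ distributions together.

Let $U_1,\ldots,U_n,V_1,\ldots,V_m$ be independent and uniform on $(0,1)$. On the real line, place
\begin{equation}\label{eqn:coupling}
\begin{aligned}
&\text{the letters $\sC$ at}&& \operatorname{sign}(j-\eta)\,V_j,\quad j\in[m],\\
&\text{the letters $\sR$ at}&& -U_1,\ldots,-U_r,\;U_{r+1},\ldots,U_n,
\end{aligned}
\end{equation}
and let $W(r)$ be the word read from left to right. The $\eta$-th $\sC$ sits at the origin, and the letters on each side of it are in random order. As $r$ grows, the letters $\sR$ cross to the left one at a time. Table~\ref{tab:example} shows an example.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$r$ & Points carrying $\sR$ & $W(r)$ & $(a_1,a_2,a_3)$\\
\midrule
0 & $+0.7,\,+0.2,\,+0.6$ & $\sC\,\underline{\sC}\,\sR\,\sC\,\sR\,\sR$ & $(3,5,6)$\\
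1 & $-0.7,\,+0.2,\,+0.6$ & $\sR\,\sC\,\underline{\sC}\,\sR\,\sC\,\sR$ & $(1,4,6)$\\
2 & $-0.7,\,-0.2,\,+0.6$ & $\sR\,\sC\,\sR\,\underline{\sC}\,\sC\,\sR$ & $(1,3,6)$\\
3 & $-0.7,\,-0.2,\,-0.6$ & $\sR\,\sR\,\sC\,\sR\,\underline{\sC}\,\sC$ & $(1,2,4)$\\
\bottomrule
\end{tabular}
\caption{The coupling for $n=m=3$ and $\eta=2$, with the letters $\sC$ at $-0.5$, $0$ and $0.4$. The $\eta$-th $\sC$ is underlined. Each position $a_i$ is nonincreasing in $r$.}
\label{tab:example}
\end{table}

This construction yields Theorem~1 of \citet{lee2025finding}, for all sample sizes, all choices of the $\eta_k$ and all non-null distributions.

\begin{theorem}[Main result: positive regression dependence and false discovery rate control]\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that the $K+1$ groups of scores are independent and that, almost surely, no two scores are equal. Then $p$ is positive regression dependent on $I_0$, and the Benjamini-Hochberg procedure applied to $p$ at level $\alpha$ has false discovery rate at most $K_0\alpha/K\le\alpha$.
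\end{theorem}

The complete proof is in Appendix~\ref{sec:proofs}. It deals the sorted pooled scores to the two samples according to $W(r)$. Every reference order statistic, and hence every $p$-value, is then nonincreasing in $r$.

\begin{remark}[Exchangeable scores]\label{rem:exch}
The proof uses only the following property: for each $k\in I_0$, the $n+n_k$ scores of the reference group and group $k$ are almost surely distinct, and are exchangeable given $(T_\ell)_{\ell\ne k}$. The theorem therefore also covers independent groups with nulls stated as exchangeability, and score functions fitted on independent data. It also covers distinct scores for which the reference and all null scores are jointly exchangeable given the non-null ones, which is the analogue for groups of the assumption of \citet{marandon2024adaptive}.
\end{remark}

\begin{remark}[Conditional independence]
A remark in the revised version of \citet{lee2025finding} considers comparison groups that are only independent given the reference scores. That condition is not part of their theorem, and by itself it does not give the bound $K_0\alpha/K$. Take $n=K=2$, $n_1=n_2=1$ and $\alpha=2/3$. Let $S_1,S_2,T_1$ be independent and uniform on $(0,1)$, and put $u=1-S_{(2)}$ and $v=1-S_{(1)}$. Let the non-null score be $T_2=-1$ if $u>v/2$, and $T_2=2$ otherwise. Given the reference scores, the expected false discovery proportion is $u$ in the first case and $v/2$ in the second. The false discovery rate is thus $2\int_0^1\!\int_0^v\max(u,v/2)\,du\,dv=5/12$, whereas $K_0\alpha/K=1/3$.
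\end{remark}

\subsection{Special case: ordinary conformal p-values}

If $m=\eta=1$, then $\cW_r$ contains a single word, and going from $W(r)$ to $W(r+1)$ exchanges the test score with the next larger reference score. This is the familiar argument for ordinary conformal $p$-values \citep{bates2023testing,marandon2024adaptive}. The uniform variables in \eqref{eqn:coupling} are all that must be added to handle groups of any size.

\section{Discussion}

We have shown that one explicit coupling gives both the positive regression dependence of batch conformal $p$-values and the false discovery rate bound. It works because fixing the rank of one order statistic splits a random word into two independently shuffled parts.

Other statistics, such as the rank sum or a combination of several quantiles, have level sets without this product form. Do their conditional distributions admit a similar monotone coupling? Our argument does not answer this question.

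\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024theoretical}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
Theoretical foundations of conformal prediction.
arXiv:2411.11824, 2024.

\bibitem[Bates et~al.(2023)]{bates2023testing}
S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano, and M.~Sesia.
Testing for outliers with conformal p-values.
\emph{The Annals of Statistics}, 51(1):149--178, 2023.

\bibitem[Benjamini and Hochberg(1995)]{benjamini1995controlling}
Y.~Benjamini and Y.~Hochberg.
Controlling the false discovery rate: a practical and powerful approach to multiple testing.
\emph{Journal of the Royal Statistical Society, Series B}, 57(1):289--300, 1995.

\bibitem[Benjamini and Yekutieli(2001)]{benjamini2001control}
Y.~Benjamini and D.~Yekutieli.
The control of the false discovery rate in multiple testing under dependency.
\emph{The Annals of Statistics}, 29(4):1165--1188, 2001.

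\bibitem[Blanchard and Roquain(2008)]{blanchard2008two}
G.~Blanchard and E.~Roquain.
Two simple sufficient conditions for FDR control.
\emph{Electronic Journal of Statistics}, 2:963--992, 2008.

\bibitem[David and Nagaraja(2003)]{david2003order}
H.~A. David and H.~N. Nagaraja.
\emph{Order Statistics}. Wiley, third edition, 2003.

\bibitem[Gazin et~al.(2024)]{gazin2024transductive}
U.~Gazin, G.~Blanchard, and E.~Roquain.
Transductive conformal inference with adaptive scores.
In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 238, 2024.

\bibitem[Karlin and Rinott(1980)]{karlin1980classes}
S.~Karlin and Y.~Rinott.
Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions.
\emph{Journal of Multivariate Analysis}, 10(4):467--498, 1980.

\bibitem[Kochar and Korwar(1997)]{kochar1997stochastic}
S.~C. Kochar and R.~Korwar.
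Stochastic properties of order statistics from finite populations.
\emph{Sankhy\=a, Series A}, 59(1):102--116, 1997.

\bibitem[Lee et~al.(2025)]{lee2025finding}
Y.~Lee, E.~Dobriban, and E.~Tchetgen Tchetgen.
Finding distributions that differ, with false discovery rate control.
arXiv:2505.13769, 2025.

\bibitem[Marandon et~al.(2024)]{marandon2024adaptive}
A.~Marandon, L.~Lei, D.~Mary, and E.~Roquain.
Adaptive novelty detection with false discovery rate guarantee.
\emph{The Annals of Statistics}, 52(1):157--183, 2024.

\bibitem[Strassen(1965)]{strassen1965existence}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{The Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\bibitem[Wilks(1962)]{wilks1962mathematical}
S.~S. Wilks.
\emph{Mathematical Statistics}. Wiley, 1962.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Supporting lemma}

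\begin{lemma}[Sign-flip coupling]\label{lem:coupling}
The word $W(r)$ defined by \eqref{eqn:coupling} is uniform on $\cW_r$. Almost surely, $a_i(W(r))$ is nonincreasing in $r$ for every $i\in[n]$.
\end{lemma}

\begin{proof}
The $\eta$-th $\sC$ is at the origin. To its left are $r$ letters $\sR$ and $\eta-1$ letters $\sC$. They lie at independent uniform points of $(-1,0)$, so their order is uniformly random. The letters to its right are likewise in uniformly random order, independently of those to its left. Hence $W(r)$ is uniform on $\cW_r$.

Increasing $r$ by one moves one $\sR$ to the left and fixes all other points. So the $i$-th smallest point carrying an $\sR$ cannot increase, and neither can the number of letters $\sC$ to its left. That number is $a_i(W(r))-i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $k\in I_0$, and write $m=n_k$ and $\eta=\eta_k$. Let $Z_1<\cdots<Z_{n+m}$ be the pooled scores of the reference group and group $k$. Let $W$ be their word, so that $S_{(i)}=Z_{a_i(W)}$, and put $Y=(Z,(T_\ell)_{\ell\ne k})$. The pooled scores are exchangeable given $(T_\ell)_{\ell\ne k}$, so all their orderings are equally likely given $Y$. Thus $W$ is uniform on the $\binom{n+m}{m}$ words and independent of $Y$.

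The event $N_k=r$ is the event $W\in\cW_r$. The numerator of \eqref{eqn:weights} counts the arrangements on the two sides of the $\eta$-th $\sC$, so it equals $|\cW_r|$, and $\PP(N_k=r)=w_k(r)$.

Draw the words $W(0),\ldots,W(n)$ of Lemma~\ref{lem:coupling} independently of the data. Let $p(r)$ be the vector of $p$-values computed from $(W(r),Y)$ in place of $(W,Y)$. That is, $p_k(r)=g_k(r)$, and for $\ell\ne k$,
\[
p_\ell(r)=\sum_{i=1}^n w_\ell(i-1)\,\One{T_\ell\le Z_{a_i(W(r))}}+w_\ell(n).
\]
Given $N_k=r$, the word $W$ is uniform on $\cW_r$ and independent of $Y$, and the distribution of $Y$ is unchanged. The two claims of the lemma therefore give
\begin{equation}\label{eqn:chain}
p(r)\stackrel{d}{=}(p\mid N_k=r),
\qquad\qquad
p(n)\preceq\cdots\preceq p(1)\preceq p(0)\quad\text{almost surely}.
\end{equation}

\medskip
\noindent\textbf{Proof of the first claim.}
For an increasing set $A$, \eqref{eqn:g} and \eqref{eqn:chain} show that
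\[
\PP\big(p\in A\mid p_k=g_k(r)\big)=\PP\big(p(r)\in A\big)
\]
is nonincreasing in $r$. As $g_k$ is strictly decreasing, this is the condition of Definition~\ref{def:prds}.

\medskip
\noindent\textbf{Proof of the second claim.}
Conditioning on $N_k$ and using \eqref{eqn:chain},
\[
\EE\left[\frac{\One{k\in\mathcal{R}(p)}}{D(p)}\right]
=\EE\left[\sum_{r=0}^n w_k(r)\,\frac{\One{k\in\mathcal{R}(p(r))}}{D(p(r))}\right].
\]
If the sum is not zero, let $\rho$ be the smallest $r$ with $k\in\mathcal{R}(p(r))$. By \eqref{eqn:chain} and the first part of \eqref{eqn:bh}, $D(p(r))\ge D(p(\rho))\ge1$ for all $r\ge\rho$. Hence the sum is at most
\[
\frac{\sum_{r=\rho}^n w_k(r)}{D(p(\rho))}=\frac{p_k(\rho)}{D(p(\rho))}\le\frac{\alpha}{K},
\]
by the second part of \eqref{eqn:bh}. Adding over $k\in I_0$ bounds the false discovery rate by $K_0\alpha/K$. \qed

\end{document}
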